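\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Sw}{\mathcal{S}_w}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bb}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[The number of objectives and the weakly efficient solution set]
{How the number of objectives limits the approximation of the weakly efficient solution set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
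In this paper, we study how fast the weakly $\delta$-efficient solutions of a vector rational optimization problem approach its weakly efficient solution set. For $m$ objectives, $n$ variables, data of degree at most $d$, a compact feasible set and positive denominators, the distance is $O(\delta^{1/N})$. We show that the worst-case exponent $N$ is $d^{\Theta(n\min\{m,n\})}$ for $n\ge4$ and $m,d\ge2$. For fixed $2\le m\le n$ and large $d$, it lies between constant multiples of $d^{m(n-\log_2m)}$ and $d^{mn}$, and for two objectives its exact order is $d^{2n}$. The upper bounds need no constraint qualification. The lower bounds for large $d$ are realized by polynomial objectives on a cube. On these problems, the convergence guarantee of the semidefinite scheme of Guo and Jiao at distance $\rho$ requires a level $\delta=O(\rho^N)$ and a relaxation order at least a constant multiple of $\rho^{-N/(2n+4)}$.
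\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Numerical methods in vector optimization return points that are optimal up to a tolerance in the objective values. One would like to know what this tolerance says about the position of the points. We study this question for the problem
\begin{equation}\label{VP}
{\rm Min}_{\R^m_+}\ \left\{f(x):=\left(\frac{p_1(x)}{q_1(x)},\ldots,\frac{p_m(x)}{q_m(x)}\right)\colon x\in\Omega\right\},\tag{VROP}
\end{equation}
where $\Omega:=\{x\in\R^n\colon g_j(x)\ge0,\ j=1,\ldots,r\}$ and all $p_i,q_i,g_j$ are real polynomials of degree at most $d$, with $d\ge2$.

For $\delta\ge0$, a point $x\in\Omega$ is \emph{weakly $\delta$-efficient} if no $y\in\Omega$ satisfies $f_i(y)<f_i(x)-\delta$ for all $i$. These points form a set $\Sw^\delta$, and $\Sw:=\Sw^0$ is the \emph{weakly efficient solution set}. Two assumptions are in force throughout:
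\begin{enumerate}
\item[({\bf A1})] $\Omega$ is compact and not empty;
\item[({\bf A2})] every $q_i$ is positive on $\Omega$.
\end{enumerate}
The \emph{achievement function}
\[
\psi(x):=\max_{y\in\Omega}\min_{i=1,\ldots,m}\,[f_i(x)-f_i(y)]
\]
is continuous and nonnegative on $\Omega$, and $\Sw^\delta=\{x\in\Omega\colon\psi(x)\le\delta\}$.

Building on Lasserre's method \cite{Lasserre}, Guo and Jiao \cite{GJ} use semidefinite programming (SDP) to compute polynomials $\psi_k\ge\psi$ of degree at most $2k$. They approximate $\Sw$ by the sets
\[
\A(\delta,k):=\{x\in\Omega\colon\psi_k(x)\le\delta\}\subset\Sw^\delta .
\]
By \cite[Proposition 3.2 and Corollary 4.1]{GJ}, for each $\rho>0$ there is $\delta(\rho)>0$ such that $\Sw^\delta$, and hence every $\A(\delta,k)$, lies within distance $\rho$ of $\Sw$ when $\delta<\delta(\rho)$. Under additional conditions, $\Sw$ in turn lies within distance $\rho$ of $\A(\delta,k)$ once $k$ is large. Neither threshold is estimated there.

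The first threshold is governed by error bounds of the form
\begin{equation}\label{eq:eb}
\dist(x,\Sw)\le C\,\psi(x)^{1/N}\qquad\text{for all }x\in\Omega,
\end{equation}
which say that one may take $\delta(\rho)=(\rho/C)^N$. We call the infimum of the numbers $N\ge1$ for which \eqref{eq:eb} holds with some $C$ the \emph{exponent} of the problem. Let $E(n,m,d)$ be the supremum of the exponents of all problems \eqref{VP}, with any number $r$ of constraints.

For a single objective, classical examples have exponent $d^n$; see \cite{Kollar} and \cite[Example 1]{BM}. For vector problems with polynomial data, Pham, H\`a and Yao \cite{PHY} obtained error bounds with explicit exponents under regularity assumptions. Li, Mordukhovich, Nghia and Pham \cite{LMNP} did the same for parametric polynomial systems. We are not aware of a lower bound that shows how the exponent grows with the number of objectives.

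The aim of this paper is to determine this growth. Roughly speaking, each of the first $n$ objectives multiplies the worst-case exponent by $d^n$, and further objectives have little effect. More precisely, we prove the following, where $c_n,C_n>0$ depend only on $n$.
\begin{enumerate}[\upshape(i)]
\item For all $n,m$ and $d\ge 2$, we have $E(n,m,d)\le C_nd^{\,n\min\{m,n+1\}}$ (Theorem \ref{th:upper}).
\item For $2\le m\le n$ and $d\ge6n+24$, we have
\[
c_n\,d^{\,mn-\ell(m)}\le E(n,m,d)\le C_n\,d^{\,mn},
\]
where $\ell(2)=0$, $\ell(3)=1$ and $\ell(m)\le m\log_2m$. For $n\ge2$, $m\ge 2n-2$ and the same $d$, the lower bound becomes $c_nd^{\,n^2}$. These lower bounds hold for polynomial objectives on $[-1,1]^n$ (Theorem \ref{th:lower}).
\item For $n\ge4$ and $m,d\ge2$, we have $E(n,m,d)=d^{\Theta(n\min\{m,n\})}$ with absolute constants (Corollary \ref{cor:uniform}).
\item The problems in (ii) also bound the second threshold. If $N$ is the lower bound on the exponent given by the construction, then a level $\delta$ that is valid for all $k$ must be $O(\rho^N)$. At such a level, the order $k$ must be at least a constant multiple of $\rho^{-N/(2n+4)}$ (Theorem \ref{th:scheme}).
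\end{enumerate}

For the upper bound, we show that, apart from finitely many objective vectors, the slope of $\psi$ is controlled by at most $m-1$ competitors $y$, each contributing a factor $O(d^n)$. For the lower bound, we make $m-1$ competitors act one after another. The obstacle is that dominance is monotone. A competitor can force an objective to be negative in response to another one being positive, so the direct construction spends two objectives on each competitor. We reduce this to one by letting the competitors act on sums of objectives arranged along a binary tree.

Section \ref{sec:prelim} gathers the tools from semialgebraic geometry. Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:lower} contains the lower bounds, their consequences for the SDP scheme, and a comparison with earlier work. Section \ref{sec:concl} records what remains open.

\section{Preliminaries}\label{sec:prelim}

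We write $\bb$ for the closed Euclidean unit ball, $\Delta:=[-1,1]^n$, $\one:=(1,\ldots,1)$, $e_i$ for the standard unit vectors, and $a_+:=\max\{a,0\}$. Inequalities between vectors are componentwise. For $u\in\R^m$ and $I\subset\{1,\ldots,m\}$, put $U_I(u):=\sum_{i\in I}u_i$.

We use the following standard facts; see \cite{BCR,vdD}.
\begin{enumerate}
\item[(S1)] Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A semialgebraic function on an interval is $C^1$ and monotone on each of the open subintervals left after removing finitely many points. In a semialgebraic family, the number of these points is bounded, and so is the cardinality of the finite members of a family of sets.
\item[(S3)] Near $0^+$, a semialgebraic function with values in $[0,\infty]$ is identically $0$, identically $\infty$, or of the form $c\delta^\theta(1+o(1))$ with $c>0$ and $\theta\in\mathbb{Q}$.
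\end{enumerate}
A \emph{band} is a set $\{(\delta,\eps)\colon0<\delta<\delta_1,\ 0<\eps<\eta(\delta)\}$ with $\delta_1>0$ and $\eta$ continuous and positive. Suppose that, for each small $\delta>0$, a semialgebraic set contains $(\delta,\eps)$ for all sufficiently small $\eps>0$. Then it contains a band, by (S1) and (S2).

A system $P_j(z)\ge0$ satisfies the Mangasarian--Fromovitz condition (MFCQ) at a solution if no convex combination of the active gradients vanishes there. The next lemma is known \cite{BHP}, and we include its short proof.

\begin{lemma}\label{lem:mfcq}
Let $P_1,\ldots,P_l$ be real polynomials. For all but finitely many $\eps>0$, the system $P_j+\eps\ge0$, $j=1,\ldots,l$, satisfies MFCQ at all its solutions.
\end{lemma}

\begin{proof}
Otherwise, on some interval there are $C^1$ solutions $z(\eps)$ and convex weights $\mu_j(\eps)$ of constant support, such that $P_j(z(\eps))=-\eps$ on the support and $\sum_j\mu_j\nabla P_j(z)=0$. Differentiation gives $0=\sum_j\mu_j\langle\nabla P_j(z),z'\rangle=-1$.
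\end{proof}

\begin{definition}
A subset of $\R^2$ is \emph{$(N,M)$-thin} if it is covered by the zero sets of $M$ nonzero polynomials in $\C[\delta,T]$, each of total degree at most $M$ and of degree at most $N$ in $T$.
\end{definition}

A finite union of $(N,M)$-thin sets is $(N,M')$-thin, where $M'$ depends only on $M$ and the number of sets.

\begin{lemma}\label{lem:limit}
Let $Z_1,Z_2,\ldots$ be $(N,M)$-thin. Then the set of limits of convergent sequences $(z_a)$ with $z_a\in Z_a$ for all large $a$ is $(N,M)$-thin.
\end{lemma}

\begin{proof}
Normalize the coefficient vectors of the $M$ polynomials of each $Z_a$, and pass to a subsequence along which they all converge. The limit polynomials are nonzero. Given $(z_a)$, one of the $M$ indices serves for infinitely many terms of this subsequence, so the corresponding limit polynomial vanishes at $\lim z_a$.
\end{proof}

The following is a version with a parameter of the usual bound on the algebraic degree of a minimum (compare \cite{JPT}). Its proof uses three forms of B\'ezout's inequality \cite{Fulton,Heintz}. A linear section of a projective variety of degree $e$ has at most $e$ irreducible components. The degrees of the components of a set defined in $\C^k$ by equations of degree at most $D$ sum to at most $D^k$. Linear projections do not increase the degree.

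\begin{lemma}\label{lem:inf}
Let $X_\delta\subset\R^k$ be defined by finitely many conditions of the forms $P(\delta,z)=0$, $\ge0$, $>0$ or $\ne0$. Let $A(\delta,z)$ and $B(\delta,z)$ be polynomials with $B\ne0$ on $X_\delta$. Suppose that all these polynomials have degree at most $D$ in $z$, where $D\ge2$, and put $\beta(\delta):=\inf_{X_\delta}A/B$. Then $\{(\delta,\beta(\delta))\colon\beta(\delta)\text{ finite}\}$ is $((4D)^k,M)$-thin, where $M$ depends only on $k$ and on the number and total degrees of the polynomials.
\end{lemma}

\begin{proof}
After splitting into finitely many cases, we may assume that all conditions are of the form $P\ge0$ or $P>0$, and that $B>0$ is one of them. Replace each $P>0$ by $P\ge\eta$ and add $\|z\|^2\le1/\eta$. The infima converge to $\beta(\delta)$ as $\eta\downarrow0$. By Lemma \ref{lem:limit}, it suffices to treat one fixed $\eta$.

Now relax every inequality by $\eta'\in(0,\eta)$, and write the relaxed system as $P_i\ge0$. Fix $\delta$ for which the unrelaxed system is feasible. By compactness, the minima converge as $\eta'\downarrow0$, and by Lemma \ref{lem:mfcq} MFCQ holds for all small $\eta'$. The Karush--Kuhn--Tucker (KKT) conditions and Carath\'eodory's theorem then show that the minimum $T$ satisfies
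\begin{equation}\label{eq:lag}
A=TB,\qquad P_i=0\ \ (i\in I),\qquad\nabla_zA-T\nabla_zB=\sum_{i\in I}\mu_i\nabla_zP_i
\end{equation}
for some $I$ with $|I|\le k$ and some $(z,\mu)$ with $B\ne0$. By Lemma \ref{lem:limit} again, it suffices to fix $\eta'$ and $I$ and to cover the pairs $(\delta,T)$ that come from complex solutions of \eqref{eq:lag} with $B\ne0$.

For fixed $\delta\in\C$, the equations have degree at most $D$ in $z$ and at most $1$ in $(T,\mu)$. They define an open part of a linear section of the Segre--Veronese embedding of $\mathbb{P}^k\times\mathbb{P}^{|I|+1}$ of bidegree $(D,1)$. This embedding has degree $\binom{k+|I|+1}{k}D^k\le(4D)^k$, which bounds the number of irreducible components. Along the smooth part of a component, differentiating $A=TB$ gives $B\,{\rm d}T=\sum_i\mu_i\,{\rm d}P_i=0$. Hence at most $(4D)^k$ values of $T$ occur with $B\ne0$.

Finally, let $\delta$ vary, and consider the components of \eqref{eq:lag} on which $B$ does not vanish identically. Their number and degrees are bounded as required for $M$. By the previous paragraph, the closure of the projection of each one to the $(\delta,T)$-plane is a point, or an irreducible curve that meets a generic line $\{\delta={\rm const}\}$ in at most $(4D)^k$ points. The equation of such a curve has degree at most $(4D)^k$ in $T$.
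\end{proof}

\section{Bounding the distance to the weakly efficient solution set}\label{sec:upper}

In this section, we prove \eqref{eq:eb} by bounding the slope of $\psi$ from below, a strategy that goes back to \cite{Kurdyka,DK}. Put $\kappa:=\min\{m,n+1\}$.

We add a redundant ball constraint to the $g_j$ and set
\[
\Omega_\eps:=\{x\colon g_j(x)+\eps\ge0,\ j=1,\ldots,r\}.
\]
These compact sets decrease to $\Omega$ as $\eps\downarrow0$. By ({\bf A2}) and Lemma \ref{lem:mfcq}, there is $\eps_0>0$ such that, for $0<\eps\le\eps_0$, all $q_i$ are positive and MFCQ holds on $\Omega_\eps$. Only such $\eps$ are considered below.

Call $\lambda\in\R^m$ a \emph{normal} at $v\in\R^m$ if there are $y\in\Omega_\eps$ and $\mu\in\R^r$ with
\begin{equation}\label{eq:normal}
\begin{gathered}
\lambda_i(f_i(y)-v_i)=0\ \text{ for all }i,\qquad\mu_j(g_j(y)+\eps)=0\ \text{ for all }j,\\
\textstyle\sum_i\lambda_i\nabla f_i(y)=\sum_j\mu_j\nabla g_j(y).
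\end{gathered}
\end{equation}
No signs are imposed on $\lambda$ or $\mu$. Let $W_\eps(v)$ be the linear span of the normals at $v$. Each of its elements is a sum of $m$ normals, so it depends semialgebraically on $(\eps,v)$.

\begin{proposition}\label{prop:normal}
\begin{enumerate}[\upshape(i)]
\item If $v(t)$ and $\lambda(t)\in W_\eps(v(t))$ are semialgebraic on an interval, then $\langle\lambda(t),v'(t)\rangle=0$ for all but finitely many $t$.
\item The set $V_\eps:=\{v\colon W_\eps(v)=\R^m\}$ is finite, and its cardinality is bounded independently of $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By (S1) and linearity, we may assume that $\lambda(t)$ is a normal, with semialgebraic $y(t)$ and $\mu(t)$ in \eqref{eq:normal}. Off finitely many points, all these functions are $C^1$ and have locally constant supports. There,
\[
\langle\lambda,v'\rangle=\sum_i\lambda_i\langle\nabla f_i(y),y'\rangle=\sum_j\mu_j\,(g_j\circ y)'=0 .
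\]
(ii) If $V_\eps$ were infinite, it would contain a semialgebraic arc with $v'\neq0$. This contradicts (i) with $\lambda=e_1,\ldots,e_m$. The uniform bound follows from (S2).
\end{proof}

Define $\Phi_\eps(u):=\max_{y\in\Omega_\eps}\min_i[u_i-f_i(y)]$ for $u\in\R^m$. This function is Lipschitz and nondecreasing, and $\Phi_\eps(u+t\one)=\Phi_\eps(u)+t$. Moreover, $\Phi_\eps\circ f\ge0$ on $\Omega_\eps$. As $\eps\downarrow0$, the functions $\Phi_\eps$ converge uniformly to a function $\Phi_0$ with $\Phi_0\circ f=\psi$. The next statement is a standard estimate for value functions (compare \cite{GD}).

\begin{proposition}\label{prop:clarke}
Every element $\lambda$ of the Clarke subdifferential $\partial\Phi_\eps(u)$ lies in $W_\eps(u-\Phi_\eps(u)\one)$ and satisfies $\sum_i\lambda_i=1$.
\end{proposition}

\begin{proof}
Put $v:=u-\Phi_\eps(u)\one$. Suppose first that $\Phi_\eps$ is differentiable at $u$, with gradient $\lambda$. Then $\sum_i\lambda_i=1$, and $\Phi_\eps$ has the same gradient at $v$. Choose $y\in\Omega_\eps$ with $f(y)\le v$. The function $(y',a)\mapsto\Phi_\eps(f(y')+a)$ is nonnegative on $\Omega_\eps\times\R^m_+$. It vanishes at $(y,v-f(y))$ and is differentiable there. The KKT conditions give \eqref{eq:normal} with $\mu\ge0$.

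In general, $\partial\Phi_\eps(u)$ is the convex hull of the limits of gradients at points tending to $u$. Along a subsequence the corresponding points $y$ converge, and the multipliers $\mu\ge0$ stay bounded by MFCQ. Thus each such limit is a normal at $v$ with coordinate sum $1$.
\end{proof}

Call $(x,\lambda,\nu)\in\Omega_\eps\times\R^m\times\R^r$ \emph{admissible} for $(\delta,\eps)$ if
\[
\lambda\in W_\eps(f(x)-\delta\one),\qquad\sum_i\lambda_i=1,\qquad\nu_j(g_j(x)+\eps)=0\ \text{ for all }j .
\]
For such a triple, put $\xi:=\sum_i\lambda_i\nabla f_i(x)-\sum_j\nu_j\nabla g_j(x)$. Let $\sigma(\delta,\eps)\in[0,\infty]$ be the infimum of $\|\xi\|^2$ over the admissible triples. The function $\sigma$ is semialgebraic. The number of objectives enters through the following result.

\begin{proposition}\label{prop:thin}
There are $N_0\le\min\{C_nd^{\,n\kappa},(32d)^{3n\kappa}\}$ and $M$ such that
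\[
\{(\delta,\sigma(\delta,\eps))\colon0<\sigma(\delta,\eps)<\infty\}
\]
is $(N_0,M)$-thin for every $\eps\in(0,\eps_0]$.
\end{proposition}

\begin{proof}
Call a normal \emph{elementary} if \eqref{eq:normal} holds with at most $n+1$ nonzero entries in $(\lambda,\mu)$. For fixed $y$, the solutions of \eqref{eq:normal} form the kernel of a matrix with $n$ rows, and such a kernel is spanned by vectors with at most $n+1$ nonzero entries. Hence the elementary normals span $W_\eps(v)$. Likewise, we may assume that $\nu$ has at most $n$ nonzero entries, without changing $\xi$.

Put $s:=\kappa-1$. We claim that, when $\sigma(\delta,\eps)>0$, it suffices to take the infimum over admissible triples of two kinds:
\begin{enumerate}
\item[(I)] $\lambda$ is a sum of $s$ elementary normals (some of which may be zero);
\item[(II)] $m\le n$ and $f(x)-\delta\one\in V_\eps$.
\end{enumerate}
Indeed, let $W:=W_\eps(f(x)-\delta\one)$. If $m\le n$, then either $\dim W\le m-1=s$, which gives (I), or (II) holds. If $m>n$, consider the image of $W$ under
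\[
\lambda\mapsto\Big(\sum_i\lambda_i\nabla f_i(x),\ \sum_i\lambda_i\Big)\in\R^{n+1}.
\]
It does not contain $(0,1)$, because $\sigma(\delta,\eps)>0$. It is therefore spanned by the images of $n=s$ elementary normals, and we may replace $\lambda$ by a combination of these with the same image. This proves the claim.

Prescribe the index sets on which the multipliers may be nonzero, and require the corresponding equalities to hold. In case (II), prescribe also the vector $v\in V_\eps$. The number of such patterns is bounded independently of $\eps$, so it suffices to treat the infimum for one pattern.

In case (I), the unknowns are $z=(x,y^1,\ldots,y^s)\in\R^{n\kappa}$ and at most $s(n+1)+n$ multipliers. The conditions on $z$ alone are of the forms $g_j+\eps\ge0$, $g_j+\eps=0$ and
\[
p_i(x)q_i(y^l)-p_i(y^l)q_i(x)-\delta\,q_i(x)q_i(y^l)=0 .
\]
The remaining conditions are linear in the multipliers, and so is $\xi$. Case (II) is similar, with $z=x$, the equations $p_i(x)=(v_i+\delta)q_i(x)$, and at most $2n$ multipliers. We now apply Lemma \ref{lem:inf} in two ways.

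First, keep the multipliers as variables, so that there are at most $3n\kappa$ variables in all. Write the $i$th entry of the $l$th normal as $\tilde\lambda^l_i\,q_i(x)^2q_i(y^l)^2$, and in case (II) write $\lambda_i=\tilde\lambda_iq_i(x)^2$. All conditions and $\|\xi\|^2$ become polynomials of degree at most $8d$. This gives the bound $(32d)^{3n\kappa}$.

Second, minimize over the multipliers for fixed $z$. This is a least squares problem with linear equality constraints, of size bounded in terms of $n$. Its entries are constants or, up to sign, partial derivatives of the $f_i$ and $g_j$ at $x,y^1,\ldots,y^s$. Apply Gaussian elimination to the constraints and then to the normal equations, distinguishing cases according to which entries vanish. This divides the space of entries into finitely many sets given by polynomial conditions $=0$ and $\ne0$. On each set, the problem is infeasible or its value is a rational function of the entries with nonvanishing denominator. All the degrees involved are bounded in terms of $n$.

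The entries are rational functions of $z$ of degree at most $2d$. After clearing denominators, Lemma \ref{lem:inf} applies with at most $n\kappa$ variables and $D\le C_n'd$. Since $\kappa\le n+1$, this gives the bound $C_nd^{\,n\kappa}$.
\end{proof}

\begin{proposition}\label{prop:slope}
There is $c>0$ such that $\sigma(\delta,\eps)\ge c\,\delta^{2-1/N_0}$ on a band.
\end{proposition}

\begin{proof}
The limit $\sigma_0(\delta):=\lim_{\eps\downarrow0}\sigma(\delta,\eps)$ exists in $[0,\infty]$ and is semialgebraic. We first show that $\sigma_0(\delta)=O(\delta^2)$ is impossible. If it held, there would be $C$ and a band on which $\sigma(\delta,\eps)<C^2\delta^2$. On this band, select admissible triples semialgebraically with $\|\xi\|<C\delta$. Fix a small $b>0$. For every $a\in(0,b)$, there is $\eps$ such that $[a,b]\times\{\eps\}$ lies in the band. Differentiate with respect to $\delta$ along this segment, and put $v:=f(x)-\delta\one$. By Proposition \ref{prop:normal}(i), off finitely many points we have
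\[
\langle\xi,x'\rangle=\langle\lambda,v'+\one\rangle-\sum_j\nu_j(g_j\circ x)'=1 .
\]
Hence $\int_a^b\|x'\|\,{\rm d}\delta\ge C^{-1}\log(b/a)$. However, the coordinates of $x$ are bounded, and by (S2) they are monotone on each of a bounded number of subintervals. The integral is thus bounded independently of $a$ and $\eps$, a contradiction.

By (S3), either $\sigma_0\equiv\infty$ near $0^+$, or $\sigma_0(\delta)=c'\delta^\theta(1+o(1))$ with $c'>0$ and $\theta<2$. In the latter case, Proposition \ref{prop:thin} and Lemma \ref{lem:limit} give a nonzero polynomial $Q$, of degree at most $N_0$ in $T$, with $Q(\delta,\sigma_0(\delta))=0$ for all small $\delta$. Two distinct monomials $\delta^iT^j$ and $\delta^{i'}T^{j'}$ of $Q$ must have the same order, that is, $i+j\theta=i'+j'\theta$. So $\theta$ is a fraction with denominator at most $N_0$, and $\theta\le2-1/N_0$.

In both cases, there is $c>0$ with $\sigma_0(\delta)>c\,\delta^{2-1/N_0}$ for all small $\delta$. The same inequality for $\sigma$ then holds on a band.
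\end{proof}

\begin{theorem}\label{th:upper}
Under {\rm({\bf A1})} and {\rm({\bf A2})}, the error bound \eqref{eq:eb} holds with $N=2N_0$. Consequently, with $\kappa=\min\{m,n+1\}$ and a constant $C_n$ depending only on $n$,
\[
E(n,m,d)\le\min\big\{C_n\,d^{\,n\kappa},\ 2(32d)^{3n\kappa}\big\}.
\]
\end{theorem}

\begin{proof}
Put $\alpha:=1/(2N_0)$, and let $(0,\delta_1)$ be the base of the band in Proposition \ref{prop:slope}. As $\Omega$ is bounded, it suffices to consider $x^0\in\Omega$ with $\delta_0:=\psi(x^0)\in(0,\delta_1)$. Put $\rho:=\dist(x^0,\Sw)>0$, and let $x^\eps$ minimize
\[
\Phi_\eps(f(x))^\alpha+4\delta_0^\alpha\rho^{-2}\|x-x^0\|^2\qquad\text{over }\Omega_\eps .
\]
Along a sequence $\eps\downarrow0$, the points $x^\eps$ converge to some $\bar x\in\Omega$ with
\[
\psi(\bar x)^\alpha+4\delta_0^\alpha\rho^{-2}\|\bar x-x^0\|^2\le\delta_0^\alpha .
\]
Thus $\|\bar x-x^0\|\le\rho/2$, so $\bar x\notin\Sw$ and $0<\psi(\bar x)\le\delta_0$. The numbers $\delta_\eps:=\Phi_\eps(f(x^\eps))$ tend to $\psi(\bar x)$, so $(\delta_\eps,\eps)$ eventually lies in the band.

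Apply Clarke's multiplier rule and chain rule \cite[Theorems 6.1.1 and 2.3.9]{Clarke}, together with MFCQ and Proposition \ref{prop:clarke}. They give a triple $(x^\eps,\lambda,\nu)$, admissible for $(\delta_\eps,\eps)$, with
\[
\alpha\,\delta_\eps^{\alpha-1}\,\xi=-8\delta_0^\alpha\rho^{-2}(x^\eps-x^0).
\]
By Proposition \ref{prop:slope}, $\|\xi\|\ge\sqrt c\,\delta_\eps^{1-\alpha}$. Taking norms and passing to the limit, we obtain $\alpha\sqrt c\le4\delta_0^\alpha/\rho$, which is \eqref{eq:eb}.
\end{proof}

\section{Limits of approximating the weakly efficient solution set}\label{sec:lower}

In this section, we construct problems with large exponents. The basic ingredient is the classical chain $y_{a+1}=y_a^d$; see \cite{Kollar,BM}. The point is that each competitor can use a whole chain in the same variables. Repeating an objective does not change $\psi$, so an example with $m$ objectives also serves for every larger $m$.

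\subsection{An example with quadratic objectives}

\begin{example}\label{ex:quad}
Let $s\ge1$ and $l:=n-2s\ge2$. Let $\Omega$ consist of all $(w,t,y)$ with
\[
w\in[0,1]^s,\quad t\in\{0,1\}^s,\quad\sum_jt_j\le1,\quad y\in[0,1]^l,\quad y_{a+1}=y_a^d\ \ (a<l).
\]
Put $t_0:=1-\sum_{j=1}^st_j$, $w_{s+1}:=0$ and $K:=d^{\,l-1}$. For $j=1,\ldots,s$, define
\[
f_{2j-1}:=t_0w_j+t_jy_1-2(1-t_0-t_j),\qquad f_{2j}:=-t_0w_{j+1}-t_jy_l-2(1-t_0-t_j).
\]
When $t=0$, the $j$th pair of objectives is $(w_j,-w_{j+1})$, and in particular $f_{2s}=0$. When $t=e_j$, the $j$th pair is $(y_1,-y_1^K)$ and all other objectives equal $-2$. Hence, at a point with $t=0$,
\[
\psi=\Big(\max_{1\le j\le s}\ \max_{a\in[0,1]}\ \min\{w_j-a,\ a^K-w_{j+1}\}\Big)_+ .
\]
This vanishes if and only if $w_j^K\le w_{j+1}$ for all $j$, that is, if and only if $w=0$.

For $\theta\in(0,1)$, take $t=0$, $y=0$ and $w_j=\theta^{K^{j-1}}$. The terms with $j<s$ are nonpositive, and the last term is at most $w_s^K=\theta^{K^s}$. The distance to $\Sw$ is at least $\theta$. Therefore
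\[
E(n,2s,d)\ge d^{\,s(n-2s-1)} .
\]
For instance, with $12$ variables, $6$ objectives and quadratic data, there is a weakly $2^{-32768}$-efficient point at distance at least $1/2$ from $\Sw$.\qed
\end{example}

\begin{corollary}\label{cor:uniform}
For $n\ge4$ and $m,d\ge2$,
\[
d^{\,n\min\{m,n\}/28}\le E(n,m,d)\le d^{\,19n\min\{m,n+1\}} .
\]
\end{corollary}

\begin{proof}
In Example \ref{ex:quad}, take $s=\min\{\lfloor m/2\rfloor,\lfloor n/4\rfloor\}$. Then $s\ge\min\{m,n\}/7$ and $n-2s-1\ge n/4$. The upper bound follows from Theorem \ref{th:upper}, since $32d\le d^6$.
\end{proof}

\subsection{Nearly optimal examples on the cube}

Example \ref{ex:quad} has a disconnected feasible set, and it spends two objectives on each competitor. We now remove both features. Define
\[
\ell(1):=0,\qquad\ell(m):=m-2+\ell(\lceil m/2\rceil)+\ell(\lfloor m/2\rfloor)\quad(m\ge2).
\]

\begin{definition}
A \emph{ladder of length $s$} in $\R^m$ consists of a linear map $L\colon\R^s\to\R^m$ and nonempty sets $I_j,J_j\subset\{1,\ldots,m\}$, $j=1,\ldots,s$, such that
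\begin{align*}
U_{I_j}(Lw)&=w_j+(\text{a linear form in }w_{j+1},\ldots,w_s)&&(j\le s),\\
U_{J_j}(Lw)&=-w_{j+1}+(\text{a linear form in }w_{j+2},\ldots,w_s)&&(j<s),\\
U_{J_s}(Lw)&=0 .
\end{align*}
Its \emph{widths} are the numbers $b_j:=|I_j\cup J_j|$.
\end{definition}

Since $I_j\ne J_j$, the forms $U_{I_j}$ and $U_{J_j}$ are linearly independent and $b_j\ge2$. Example \ref{ex:quad} used the ladder in $\R^{2s}$ given by
\begin{equation}\label{eq:pairs}
Lw=(w_1,-w_2,w_2,-w_3,\ldots,w_s,0),\qquad I_j=\{2j-1\},\quad J_j=\{2j\},
\end{equation}
whose widths all equal $2$. The next lemma nearly doubles the length at a small cost in width.

\begin{lemma}\label{lem:tree}
For $m\ge2$, there is a ladder of length $m-1$ in $\R^m$ with $\sum_j(b_j-2)\le\ell(m)$. Moreover, $\ell(m)\le m\log_2m$.
\end{lemma}

\begin{proof}
Starting from the root $\{1,\ldots,m\}$, split every set $V$ with $|V|\ge2$ into two children $V^+$ and $V^-$, of sizes $\lceil|V|/2\rceil$ and $\lfloor|V|/2\rfloor$. List the $s=m-1$ internal nodes as $V_1,\ldots,V_s$ in post-order: first those contained in $V^+$, then those contained in $V^-$, then $V$ itself. Thus $V_s$ is the root. Define $u=Lw$ from the root downwards by
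\[
U_{V_s}(u)=0,\qquad U_{V_j^\pm}(u)=\tfrac12U_{V_j}(u)\pm w_j .
\]
These prescriptions are consistent, and their values at the leaves determine $u$. The form $U_{V_j}(Lw)$ involves only the variables of strict ancestors of $V_j$, which have larger indices. So we obtain a ladder by setting
\[
I_j:=V_j^+\ \ (j\le s),\qquad J_j:=V_{j+1}^-\ \ (j<s),\qquad J_s:=V_s .
\]

We claim that $b_j\le|V_j|$. This is clear for $j=s$. For $j<s$, let $V$ be the parent of $V_j$. If $V_j=V^-$, then $V_{j+1}=V$ and $J_j=V_j\supset I_j$. If $V_j=V^+$, then either $V^-$ is a leaf and $V_{j+1}=V$, or $V_{j+1}$ is the first internal node contained in $V^-$, whose children are both leaves. In either case $|J_j|=1$, so $b_j\le|V_j^+|+1\le|V_j|$.

It follows that $\sum_j(b_j-2)\le\sum_j(|V_j|-2)=\ell(m)$. Each index belongs to at most $\lceil\log_2m\rceil$ internal nodes, so $\ell(m)\le m\lceil\log_2m\rceil-2(m-1)\le m\log_2m$.
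\end{proof}

Next, we show how to place several maps on one cube without giving up a variable. Let $n\ge2$, let $h\ge3$ be odd, and let $S\ge1$. Put
\[
\Gamma:=\{y\in\Delta\colon y_2=y_1^h\},\qquad\pi(x):=(x_1,x_1^h,x_3,\ldots,x_n),\qquad t(x):=(S+1)x_2-x_1^h .
\]
For $j=0,\ldots,S$, the map $\pi$ sends $\Gamma_j:=\{x\in\Delta\colon t(x)=j\}$ bijectively onto $\Gamma$.

\begin{lemma}\label{lem:glue}
Let $F_0,\ldots,F_S\colon\R^n\to\R^m$ be polynomial maps of degree at most $2h$. There is a polynomial map $f$ of degree at most $(2S+4)h$ such that $f=F_j\circ\pi$ on each $\Gamma_j$, and
\begin{equation}\label{eq:glue}
f(x)\ge F_j(\pi(x))+(t(x)-j)^2\,\one
\end{equation}
whenever $x\in\Delta$ and $j$ is an element of $\{0,\ldots,S\}$ nearest to $t(x)$.
\end{lemma}

\begin{proof}
The map $\pi_j(x):=\pi(x)+(t(x)-j)e_2=(x_1,(S+1)x_2-j,x_3,\ldots,x_n)$ is affine. Hence
\[
\tilde F_j:=F_j\circ\pi_j-(t-j)\,(\partial_2F_j)\circ\pi_j
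\]
has degree at most $3h$. By Taylor's formula, $\tilde F_j=F_j\circ\pi+O((t-j)^2)$ on $\Delta$. Let $\chi_0,\ldots,\chi_S$ be the Hermite polynomials of degree at most $2S+1$ with $\chi_i(i)=1$, $\chi_i(j)=0$ for $j\ne i$, and $\chi_i'(j)=0$ for all $j\in\{0,\ldots,S\}$. Set
\[
f:=\sum_{i=0}^S\chi_i(t)\tilde F_i+M\prod_{i=0}^S(t-i)^2\,\one .
\]
For each $j$, the sum equals $F_j\circ\pi+O((t-j)^2)$ on $\Delta$, with a constant independent of $M$. If $j$ is nearest to $t$, the product is at least $4^{-S}(t-j)^2$. So \eqref{eq:glue} holds for large $M$.
\end{proof}

For $n,m\ge2$, put $\bar m:=\min\{m,n\}$ and
\[
e(n,m):=\begin{cases}n\bar m-\ell(\bar m)&\text{if }m<2n-2,\\ n^2&\text{if }m\ge2n-2.\end{cases}
\]

\begin{theorem}\label{th:lower}
Let $n,m\ge2$ and $d\ge6n+24$. There are a polynomial map $f\colon\R^n\to\R^m$ of degree at most $d$ and a number
\[
N\ge\Big(\frac{d}{4n+16}\Big)^{e(n,m)}
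\]
such that the problem \eqref{VP} with $\Omega=\Delta$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item There is $C$ such that, for every small $\theta>0$, some $x\in\Delta$ satisfies $\dist(x,\Sw)\ge\theta$ and $\psi(x)\le C\theta^N$. In particular, $E(n,m,d)\ge N$.
\item There is $x^*\in\Sw$ in the interior of $\Delta$, with $x_1^*=0$, such that $\psi(x)\ge|x_1|$ near $x^*$.
\item $\Sw$ is nowhere dense in $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By repeating objectives, we may assume that $m\le n$ or $m=2n-2$. If $m=2n-2$, take the ladder \eqref{eq:pairs} with $s=n-1$. Otherwise, take the ladder of Lemma \ref{lem:tree}. In both cases $s\le n-1$, all $b_j\le n$, and
\[
e':=n(s+1)-\sum_j(b_j-2)\ge e(n,m).
\]
Let $h$ be the largest odd integer not exceeding $d/(2n+8)$. Then $h\ge3$ and $h\ge d/(4n+16)$. Put $N:=2h^{e'}$, $S:=s+3$, and $\tau_a(y):=y_{a+1}-y_a^h$ for $1\le a<n$. Note that $\tau_1=0$ on $\Gamma$.

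\smallskip\noindent\emph{Step 1: the map $F_0$.}
Define $F_0(y):=Lw(y)$, where
\[
w_1(y):=y_n^{2h}+\sum_{a=s+1}^{n-1}\tau_a(y)^2,\qquad w_j(y):=\tau_j(y)^2\quad(2\le j\le s).
\]
Then $w(y)\ge0$, and the only zero of $w$ on $\Gamma$ is $y=0$.

\smallskip\noindent\emph{Step 2: the competitors $F_1,\ldots,F_s$.}
Fix $j$, and write $I=I_j$, $J=J_j$ and $l:=n-b_j+2$. Then $2\le l\le n$. Put $K_j:=h^l$. Extend $U_I,U_J$ to a basis $U_I,U_J,Z_1,\ldots,Z_{n-l}$ of the linear forms in the coordinates indexed by $I\cup J$. Let $F_j(y)$ be the vector whose coordinates outside $I\cup J$ equal $-1$ and which satisfies
\[
U_I=y_1,\qquad U_J=-y_l^h+M_0\sum_{a<l}\tau_a(y)^2,\qquad Z_a=y_{l+a}\quad(1\le a\le n-l).
\]
To choose $M_0$, note that on $\Delta$ we have $|y_{a+1}-y_1^{h^a}|\le|\tau_a|+h|y_a-y_1^{h^{a-1}}|$. Hence $y_l\le(y_1)_+^{h^{l-1}}+C(\sum_{a<l}\tau_a^2)^{1/2}$. Since $h\ge2$ and the $\tau_a$ are bounded, for large $M_0$ we get
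\[
y_l^h\le2^h(y_1)_+^{K_j}+M_0\sum_{a<l}\tau_a^2\qquad\text{on }\Delta .
\]
This means that $G_j(u):=U_J(u)+2^h\,U_I(u)_+^{K_j}$ is nonnegative on $F_j(\Gamma)$. The function $G_j$ is nondecreasing, and $G_j(u-\eta\one)\le G_j(u)-\eta$ for $\eta\ge0$. Consequently,
\begin{equation}\label{eq:gain}
\min_i\,[u_i-F_{j,i}(y)]\le G_j(u)_+\qquad\text{for all }u\in\R^m,\ y\in\Gamma .
\end{equation}

Conversely, put $H_j(u):=U_J(u)+U_I(u)^{K_j}$. We claim that, for $u$ near $0$,
\begin{equation}\label{eq:dom}
H_j(u)>0\quad\Longrightarrow\quad F_j(y)<u\ \text{ for some }y\in\Gamma .
\end{equation}
Since $K_j$ is odd, $H_j(u-\eta\one)\le H_j(u)-\eta$ for $\eta\ge0$. So $H_j(u')=0$ for some $u'=u-\eta\one$ with $0<\eta\le H_j(u)$, and $u'$ is also near $0$. Take $y_1=U_I(u')$, $y_{a+1}=y_a^h$ for $a<l$, and $y_{l+a}=Z_a(u')$. Then $y\in\Gamma$, because $l\ge2$. The vector $F_j(y)$ agrees with $u'$ on $I\cup J$ and equals $-1$ elsewhere. This proves \eqref{eq:dom}.

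\smallskip\noindent\emph{Step 3: three more maps, and the definition of $f$.}
Choose $B>3+\max_{0\le j\le s}\max_{y\in\Gamma}\|F_j(y)\|$, and put $u^*:=(-B,B,\ldots,B)$. Define
\begin{gather*}
F_{s+1}(y):=u^*+(y_1,-y_1,0,\ldots,0),\\
F_{s+2}:=u^*-3\cdot\one+3e_1,\qquad F_{s+3}:=u^*-3\cdot\one+3e_2 .
\end{gather*}
On $\Gamma$, the values of these three maps have smaller first coordinate and larger second coordinate than all values of $F_0,\ldots,F_s$.

Let $f$ be given by Lemma \ref{lem:glue}. Its degree is at most $(2n+8)h\le d$. Every value of an $F_j$ on $\Gamma$ is a value of $f$ on $\Delta$, and every value of $f$ on $\Delta$ is bounded below by one of these. Therefore
\begin{equation}\label{eq:psi}
\psi(x)=\max_{0\le j\le S}\ \max_{y\in\Gamma}\ \min_i\,[f_i(x)-F_{j,i}(y)].
\end{equation}
By \eqref{eq:glue}, the closed set $\Sw$ is contained in $\bigcup_j\Gamma_j$. This proves (iii).

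Let $x^*$ be the point of $\Gamma_{s+1}$ with $\pi(x^*)=0$. It is interior to $\Delta$, and $f(x^*)=u^*$. No value of any $F_j$ on $\Gamma$ is strictly smaller than $u^*$ in both of the first two coordinates, so $x^*\in\Sw$. Near $x^*$, we have $f(x)\ge u^*+(x_1,-x_1,0,\ldots,0)$ by \eqref{eq:glue}. The terms $j=s+2$ and $j=s+3$ in \eqref{eq:psi} are then at least $x_1$ and $-x_1$, respectively. This proves (ii).

\smallskip\noindent\emph{Step 4: no point near $0$, other than $0$, is weakly efficient.}
Let $x\in\Sw$ be near $0$. Then $x\in\Gamma_0$, and $u:=f(x)=Lw$ with $w:=w(\pi(x))\ge0$ near $0$. By \eqref{eq:dom}, $H_j(u)\le0$ for $j=1,\ldots,s$. If $w_{j+1}=\cdots=w_s=0$, the ladder identities give $H_j(u)=w_j^{K_j}$, so $w_j=0$. By downward induction on $j$, we get $w=0$. Hence $\pi(x)=0$ and $x=0$. It follows that $\dist(x,\Sw)\ge\|x\|$ for all $x$ near $0$.

\smallskip\noindent\emph{Step 5: a curve of almost efficient points.}
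For small $\theta>0$, set
\[
\omega_1:=\theta^{2h^n},\qquad\omega_{j+1}:=2^{h+1}\omega_j^{K_j}\quad(j<s).
\]
Put $y_n:=\theta^{h^{n-1}}$ and, for $a=n-1,\ldots,1$,
\[
y_a:=\begin{cases}(y_{a+1}+\sqrt{\omega_a})^{1/h}&\text{if }2\le a\le s,\\ y_{a+1}^{1/h}&\text{otherwise.}\end{cases}
\]
Then $y\to0$ as $\theta\to0$, and we have $y\in\Gamma$, $w(y)=\omega$ and $y_1\ge\theta$. Let $x\in\Gamma_0$ satisfy $\pi(x)=y$. By Step 4, $\dist(x,\Sw)\ge x_1\ge\theta$.

Put $u:=f(x)=L\omega$. Since $\omega_{j+1}=o(\omega_j)$, the ladder identities give
\[
G_j(u)=\big(-2^{h+1}+2^h+o(1)\big)\,\omega_j^{K_j}<0\quad(j<s),\qquad G_s(u)=2^h\omega_s^{K_s}.
\]
The last quantity is a constant multiple of $\theta^N$, because
\[
2h^n\prod_{j=1}^sK_j=2h^{\,n+\sum_j(n+2-b_j)}=N .
\]
In \eqref{eq:psi}, the term $j=0$ is nonpositive, since $U_{J_s}$ vanishes on all values of $F_0$. The terms $j>s$ are negative by Step 3. The remaining terms are bounded by \eqref{eq:gain}. Thus $\psi(x)\le C\theta^N$, which proves (i).
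\end{proof}

Theorems \ref{th:upper} and \ref{th:lower}, together with the bound on $\ell$ in Lemma \ref{lem:tree}, give the following.

\begin{corollary}\label{cor:asymp}
Fix $n\ge2$. As $d\to\infty$, the exponent $E(n,2,d)$ is of exact order $d^{2n}$. For every $m\ge2$, with $\bar m=\min\{m,n\}$,
\[
\bar m\,(n-\log_2\bar m)\le\liminf_{d\to\infty}\frac{\log E(n,m,d)}{\log d}\le\limsup_{d\to\infty}\frac{\log E(n,m,d)}{\log d}\le\bar m\,(n+1).
\]
\end{corollary}

\subsection{Consequences for the SDP scheme}

For polynomial objectives on $\Omega=\Delta$, the polynomials computed in \cite[Theorem 4.2]{GJ} satisfy
\begin{equation}\label{eq:major}
\deg\psi_k\le2k,\qquad\psi_k\ge\psi\ \text{ on }\Delta,\qquad\|\psi_k-\psi\|_{L_1(\Delta)}\to0 .
\end{equation}
For the problems of Theorem \ref{th:lower}, property (iii) is what \cite[Corollary 4.1]{GJ} needs in order to cover all of $\Sw$. Its other hypothesis, that $\{\psi=\delta\}$ has measure zero, excludes at most countably many $\delta$. So the scheme converges on these problems. We now bound its two thresholds using only \eqref{eq:major}. The bounds therefore persist if the sum of squares certificates are replaced by stronger ones.

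\begin{theorem}\label{th:scheme}
Let $f$ and $N$ be as in Theorem \ref{th:lower}, and let $(\psi_k)$ be any sequence satisfying \eqref{eq:major}. There are $c,C,\rho_0>0$, depending only on $f$ and $\sup_k\|\psi_k\|_{L_1(\Delta)}$, such that the following hold for $0<\rho<\rho_0$ and $\delta>0$.
\begin{enumerate}[\upshape(i)]
\item If $\A(\delta,k)\subset\Sw+\rho\bb$ for all $k$, then $\delta\le C\rho^N$.
\item If $\delta\le C\rho^N$ and $\Sw\subset\A(\delta,k)+\rho\bb$, then $k\ge c\,\rho^{-N/(2n+4)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{th:lower}(i) with $\theta=2\rho$. If $\delta>C\rho^N$ for a suitable $C$, then
\[
O:=\{x\in\Delta\colon\psi(x)<\delta,\ \dist(x,\Sw)>\rho\}
\]
is nonempty and open in $\Delta$. By hypothesis, $\psi_k>\delta$ on $O$ for all $k$. Hence $\|\psi_k-\psi\|_{L_1(\Delta)}\ge\int_O(\delta-\psi)>0$ for all $k$, contrary to \eqref{eq:major}.

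(ii) There is $\bar x$ within distance $\rho$ of $x^*$ with $\psi_k(\bar x)\le\delta$. For small $\rho_0$, the points $\bar x\pm3\delta e_1$ lie in the neighborhood given by Theorem \ref{th:lower}(ii). Thus
\[
\psi_k(\bar x+3\delta e_1)+\psi_k(\bar x-3\delta e_1)-2\psi_k(\bar x)\ge|\bar x_1+3\delta|+|\bar x_1-3\delta|-2\delta\ge4\delta ,
\]
so $\|\partial_1^2\psi_k\|_{L_\infty(\Delta)}\ge4/(9\delta)$.

On the other hand, a polynomial $P$ of degree at most $D$ on $[-1,1]$ satisfies $\|P'\|_\infty\le D^2\|P\|_\infty$ by Markov's inequality. Expansion in Legendre polynomials gives $\|P\|_\infty\le(D+1)^2\|P\|_1$. Applying the first inequality twice and the second once in each variable, we get
\[
\frac4{9\delta}\le(2k)^4(2k+1)^{2n}\|\psi_k\|_{L_1(\Delta)} .
\]
Together with $\delta\le C\rho^N$, this proves (ii).
\end{proof}

\begin{remark}
(i) Theorem \ref{th:scheme} concerns levels $\delta$ that are valid for all orders, as in \cite[Corollary 4.1(i)]{GJ}. It does not exclude that $\A(\delta,k)$ happens to be close to $\Sw$ for a particular pair with a larger $\delta$.

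(ii) There is a converse whenever the $L_1$ error decays polynomially. Suppose that $\Omega=\Delta$, that \eqref{eq:eb} holds, and that $\psi_k\ge\psi$ with $\|\psi_k-\psi\|_{L_1(\Delta)}=O(k^{-\gamma})$ for some $\gamma>0$. Take $\delta=(\rho/C)^N$ with $\rho$ small. Since $\psi$ is Lipschitz, it is at most $\delta/2$ on a ball of radius $c\delta\le\rho$ about any point of $\Sw$. If this ball misses $\A(\delta,k)$, the $L_1$ error is at least $c'\delta^{n+1}$. So an order $k=O(\rho^{-(n+1)N/\gamma})$ gives Hausdorff distance at most $\rho$.
\end{remark}

\subsection{Comparisons with existing error bounds}

The closest earlier result is that of Pham, H\`a and Yao \cite{PHY}. They derive H\"older error bounds for polynomial vector problems from the gradient inequality of D'Acunto and Kurdyka \cite{DK}, under regularity assumptions. Their setting allows unbounded feasible sets, as does the recent work \cite{JLP}, whereas ours does not. Error bounds of order one for merit functions are studied in \cite{Han}.

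For marginal functions of parametric polynomial systems, the method of \cite{LMNP} represents a subgradient by $n+1$ copies of the inner variable, under a qualification condition. Applied to $\psi$, it works with more than $n^2$ variables even when $m=2$. Proposition \ref{prop:thin} replaces the $n+1$ copies by $\min\{m-1,n\}$. The resulting bound requires no qualification condition and does not depend on the number of constraints. For two objectives it is $O(d^{2n})$, which is optimal.

For an isolated zero of a maximum of polynomials, Koll\'ar \cite{Kollar} bounds the exponent by $(2d)^n$. Basu and Mohammad-Nezhad \cite{BM} prove a \L ojasiewicz inequality with exponent $d^{O(n)}$ for semialgebraic functions whose graphs are described in degree $d$. Theorem \ref{th:lower} shows that no bound of the form $d^{O(n)}$ holds for achievement functions uniformly in $m$, even on a cube and near an isolated weakly efficient solution.

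\section{Conclusions}\label{sec:concl}

We have shown that the number of objectives controls how fast $\Sw^\delta$ can be guaranteed to approach $\Sw$. For large $d$, the worst-case exponent has order $d^{2n}$ for two objectives. For $m\ge2$ objectives, the power of $d$ is $n\min\{m,n\}$ up to a relative error $O(\log n/n)$. This limits any quantitative version of the convergence results in \cite{GJ}.

We have not determined the exact power of $d$ in general. For $3\le m\le n$, it lies between $mn-\ell(m)$ and $mn$. For $n\ge2$ and $m\ge2n-2$, it lies between $n^2$ and $n^2+n$. Our lower bounds also leave open the case of linear fractional objectives on a polytope.

\end{document}
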